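# A Sharp Computational Threshold for Regularization by Denoising in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization by denoising (RED) reconstructs an image by solving an equation that couples a data-fidelity term with a denoiser. When the data term is convex and the denoiser is nonexpansive, this equation can be solved efficiently. We show that this fails for phase retrieval, and we locate the accuracy at which it fails. Let $\tau$ be the regularization strength, $a$ the asymmetry of the denoiser's Jacobian, and $R$ the radius to which the problem is confined. For coded diffraction patterns, online RED (On-RED) reaches any residual above $\tau aR$ in a dimension-independent number of iterations. Conversely, for every $\theta<1$, reaching $\theta\tau aR$ can require exponentially many denoiser calls and is PPAD-hard under randomized reductions. The lower bound holds for $\tau\ge13$ and small $\tau a$ and $R$, for every nonzero image and any number of typical random masks. The hard denoisers are contractions whose only asymmetry is a known rotation in one plane.

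## 1. Introduction

Many imaging systems estimate an image $x\in\mathbb R^n$ by combining a data-fidelity term $g$ with a prior supplied by a denoiser $\mathsf D$. In *regularization by denoising (RED)* [2], the estimate solves

$$\mathsf G(x):=\nabla g(x)+\mathsf H(x)=0,\qquad \mathsf H(x):=\tau\,(x-\mathsf D(x)),\tag{1}$$

where $\tau>0$. The *plug-and-play (PnP)* framework [3] leads to a closely related equation. Practical denoisers have nonsymmetric Jacobians, so (1) is in general not the optimality condition of any objective [4]. Progress is therefore measured by the residual $\|\mathsf G(x)\|$.

Wu, Sun, Liu, and Kamilov [1] introduced *online RED (On-RED)* and proved a dimension-free residual bound for convex $g$ and nonexpansive $\mathsf D$. Their application, phase retrieval from coded diffraction patterns, is nonconvex. They observed convergence there as well, but their theorem does not cover it. This leaves open whether nonexpansiveness is enough to solve (1) in phase retrieval, by On-RED or by any other method.

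We answer this question with two matching results.

- **On-RED reaches the level $\tau aR$.** This holds for all masks and all nonnegative data, with one diffraction pattern per iteration (Theorem 1).
- **No efficient method can guarantee a fixed fraction of that level.** For every $\theta<1$, there are contractive denoisers for which residual $\theta\tau aR$ requires $e^{\Omega(n)}$ denoiser calls and is PPAD-hard under randomized reductions (Theorem 2). This holds even if the data are noiseless and the algorithm is told the true image. The exponential bound extends to PnP with any step size.

## 2. Background

We recall what is known about the measurement model, about denoiser priors, and about computing fixed points.

### 2.1 Phase Retrieval in Imaging

A coded diffraction pattern records the Fourier magnitudes of a masked image. Convex programming recovers the image from polylogarithmically many suitable random masks [6], and $O(\log n)$ masks are now known to suffice [7]. Learned priors perform well on this problem in experiments [1, 5, 8]. The recovery theorems do not address equation (1).

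### 2.2 Denoisers as Priors

For smooth convex $g$ and nonexpansive $\mathsf D$, the operator $\mathsf G$ is cocoercive, and nearly optimal stochastic methods are available [9, 10]. Guarantees for nonconvex $g$ have relied on denoisers that come from a potential, such as MMSE denoisers [11] and gradient-step denoisers [12]. To our knowledge, it was not known whether nonexpansiveness can replace this structure in phase retrieval.

### 2.3 Complexity of Fixed Points

Hirsch, Papadimitriou, and Vavasis [13] proved exponential query bounds for Brouwer fixed points. They hide a long path inside a tube and reverse the flow in an outer shell. Rubinstein [15] used error-correcting codes to obtain hardness at constant Euclidean accuracy. We use both ideas.

Gradient fields are easy at such accuracy, and their high-accuracy complexity is described in [16]. Approximate convergence for nearly potential dynamics appears in game theory [17]. Our construction adds three things to this work: the nongradient part is a known matrix of rank two, the accuracy threshold has a sharp constant, and the field fits inside a given phase retrieval problem.

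## 3. On-RED for Coded Diffraction Patterns

Let $F$ be the unitary discrete Fourier transform, let $M_1,\dots,M_I$ be diagonal matrices with unimodular entries, and let $y_1,\dots,y_I\in\mathbb R_+^n$. As in [1],

$$g=\frac1I\sum_{i=1}^Ig_i,\qquad g_i(x)=\tfrac12\big\|y_i-|FM_ix|\big\|^2 .$$

Stack the matrices $FM_i/\sqrt I$ into $A\in\mathbb C^{m\times n}$, where $m=In$, and the vectors $y_i/\sqrt I$ into $y$. Put $Y=\|y\|$. Since $A^*A=\mathrm{Id}$,

$$g(x)=\tfrac12\|x\|^2-\Phi(x)+\tfrac12Y^2,\qquad \Phi(x):=\langle y,|Ax|\rangle,\tag{2}$$

and $\Phi$ is convex and $Y$-Lipschitz. We write

$$\nabla g_i(x)=x-\operatorname{Re}M_i^*F^*\big(y_i\odot\operatorname{sgn}(FM_ix)\big),$$

where $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0$ is any number of modulus at most one. Our bounds hold for every such choice. If the choice is left free and $\mathsf D$ is nonexpansive, then (1) has a solution. This follows from Kakutani's theorem applied to $u\mapsto\partial\Phi((\mathrm{Id}+\mathsf H)^{-1}u)$ on the ball of radius $Y$.

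At each iteration, On-RED draws independent uniform indices $i_1,\dots,i_B$ and sets

$$x^k=x^{k-1}-\gamma\,\widehat{\mathsf G}(x^{k-1}),\qquad \widehat{\mathsf G}=\frac1B\sum_{j=1}^B\nabla g_{i_j}+\mathsf H .$$

Because $\|\nabla g_i(x)-x\|\le\|y_i\|$, we have

$$\mathbb E\,\widehat{\mathsf G}(x)=\mathsf G(x),\qquad \mathbb E\|\widehat{\mathsf G}(x)\|^2\le\|\mathsf G(x)\|^2+Y^2/B.\tag{3}$$

## 4. Convergence Analysis without Convexity

The following assumptions define the parameters $a$ and $R$.

**Assumption 1.** *The denoiser is nonexpansive, and for some $a\in[0,1]$ its Jacobian $J$ satisfies $\frac12\|J-J^{\mathsf T}\|\le a$ almost everywhere.*

Every nonexpansive denoiser satisfies this with $a=1$. Proximal operators of convex functions satisfy it with $a=0$.

**Assumption 2.** *There are a point $\bar x$ and a radius $R>0$ such that, for all $x$,*

$$\langle \mathsf G(x),x-\bar x\rangle\ge\tfrac12\big(\|x-\bar x\|^2-R^2\big).$$

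This confines all solutions to a ball of radius $R$. Since $\mathsf H$ is monotone, it always holds with $\bar x=0$ and $R=Y+\tau\|\mathsf D(0)\|$. The algorithm does not need to know $\bar x$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $\varepsilon>0$, and put $b=\tau(a+\varepsilon)$ and $\Lambda=1+6\tau/\varepsilon+b^2$. For every $\gamma\in(0,1/\Lambda)$ and all $B,t\ge1$, On-RED satisfies*

$$\mathbb E\left[\frac1t\sum_{k=1}^t\|\mathsf G(x^{k-1})\|^2\right]\le\frac1{1-\gamma\Lambda}\left[b^2R^2+\frac{\gamma\Lambda Y^2}{B}+\frac{\Delta}{\gamma t}\right],$$

*where $\Delta=(2+2\tau+b^2)\|x^0-\bar x\|^2+2\big((1+2\tau)R+2Y\big)^2$.*

*Proof.* See Section 7. ∎

With $B=1$ and $\gamma=1/\sqrt t$, the bound is $b^2R^2+O(1/\sqrt t)$. Since $\varepsilon$ is arbitrary, every root-mean-square residual above $\tau aR$ is reached in a number of iterations that depends on neither $n$ nor $I$.

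## 5. A Matching Lower Bound for Phase Retrieval

We now show that the level $\tau aR$ limits all efficient algorithms.

### 5.1 Setup

Let the data be noiseless, so that $y=|Ax^\natural|$ and $Y=\|x^\natural\|$ for some image $x^\natural\neq0$. Rotate each row of $A$ by a phase to obtain a matrix $\widetilde A$ with $\widetilde Ax^\natural=y$, and put $N=\operatorname{Im}\widetilde A$.

**Assumption 3.** *With the absolute constant $C_0$ of Proposition 1,*

$$\frac1m\sum_{j=1}^m\left(\frac{\sqrt m\,y_j}{Y}\right)^{-1/4}\le C_0,\qquad \|N\|_F^2\ge0.45\,n .$$

From here on, $y_j$ denotes an entry of $y$. The assumption says that few magnitudes are tiny and that the rows of $\widetilde A$ are not nearly real. It holds for the random masks used in [1].

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. For every $x^\natural\ne0$ and $I\ge1$, masks with independent entries uniform on the unit circle satisfy Assumption 3 with probability at least $0.99-10/\sqrt n$.*

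*Proof.* See Section 8.6. ∎

### 5.2 Hardness below the Threshold

**Theorem 2.** *For every $\theta\in(0,1)$ there is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$, there are $R_0,\kappa,n_0>0$ with the following property. Take any instance satisfying Assumption 3 with $n\ge n_0$, any $\tau\ge13$, and any $R\in(0,R_0Y]$. Put $a=\alpha/\tau$.*

*Then there is a family of strict contractions*

$$\mathsf D=\nabla\varphi+aS,$$

*all with the same skew-symmetric matrix $S$ of rank two and norm one, that satisfy Assumptions 1 and 2 with these $a$ and $R$. For this family, consider the problem of finding $x$ with*

$$\|\mathsf G(x)\|\le\theta\,\tau aR.\tag{4}$$

*(a) Any randomized algorithm that solves it with probability at least $1/2$ needs $e^{\kappa n}$ evaluations of $\mathsf D$ in the worst case, even if it knows $A$, $x^\natural$, and $S$.*

*(b) Suppose one such instance is given for each $n\ge n_0$, with data and parameters computable to any precision in polynomial time. If $\mathsf D$ is supplied as a polynomial-time program, the problem is PPAD-hard under randomized reductions.*

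*Proof.* See Section 8. ∎

The relative accuracy in (4) can be taken independent of $n$. Hence the convex guarantee of [1] does not extend to phase retrieval, whatever step sizes, batch sizes, or momentum are used. For $\tau\ge26$, the map $\nabla\varphi$ is the proximal operator of a convex function. A small rotation in one plane is then the only difference between these denoisers and classical convex regularization.

**Corollary 1.** *In the setting of Theorem 2, fix any $\gamma>0$. There is a family of firmly nonexpansive contractions $\mathsf D_\gamma$ for which finding an approximate PnP fixed point,*

$$\big\|x-\mathsf D_\gamma\big(x-\gamma\nabla g(x)\big)\big\|\le\frac{\gamma\,\theta\alpha R}{1+26\gamma},$$

*requires $e^{\Omega(n)}$ evaluations of $\mathsf D_\gamma$.*

*Proof.* See Section 8.6. ∎

These are worst-case results, and the hard denoisers depend on the image and the masks. The constant $1$ in the threshold is approached as $\tau a$ and $R/Y$ become small. We prove no lower bound for RED with $\tau<13$.

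## 6. Conclusion

In phase retrieval, nonexpansiveness of the denoiser does not make the RED equation tractable, and neither does contractivity. The residual that can be guaranteed efficiently is governed by the asymmetry of the Jacobian. On-RED attains the level $\tau aR$ with one pattern per iteration, and no subexponential number of denoiser calls improves this guarantee by a fixed factor. This gives a complexity-theoretic reason to control Jacobian asymmetry when training denoisers for nonconvex problems.

## 7. Proof of Theorem 1

We build an approximate potential for $\mathsf H$ from the radial primitive in the Poincaré lemma. To handle minibatch noise we pass to its Moreau envelope, a device used for stochastic methods in [18]. Write $\widetilde{\mathsf H}=\mathsf H-\mathsf H(\bar x)$. This map is monotone and $2\tau$-Lipschitz.

**Proposition 2.** *There are a function $P$ and a map $q$ such that $0\le P(x)\le\tau\|x-\bar x\|^2$ and*

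$$P(x')\le P(x)+\langle q(x),x'-x\rangle+\frac{3\tau}{\varepsilon}\|x'-x\|^2,\qquad \|q(x)-\widetilde{\mathsf H}(x)\|\le b\|x-\bar x\| .$$

*Proof.* Let $P_0(x)=\int_0^1\langle\widetilde{\mathsf H}(\bar x+s(x-\bar x)),x-\bar x\rangle\,ds$. Then $0\le P_0(x)\le\tau\|x-\bar x\|^2$, and $P_0$ is nondecreasing along rays from $\bar x$.

By Stokes' theorem and mollification, the circulation of $\widetilde{\mathsf H}$ around a triangle is at most $2\tau a$ times its area. For the triangle $\bar x,z,z+d$ this gives

$$P_0(z+d)-P_0(z)\le\langle\widetilde{\mathsf H}(z),d\rangle+\tau\|d\|^2+\tau a\|z-\bar x\|\,\|d\|.\tag{5}$$

Put $\lambda=\varepsilon/(6\tau)$ and $P(x)=\min_z\{P_0(z)+\|x-z\|^2/(2\lambda)\}$, so that $0\le P\le P_0$. Choose a minimizer $z$ and set $q(x)=(x-z)/\lambda$. Using the same $z$ at $x'$ proves the quadratic upper bound.

Minimality gives $P_0(z+d)-P_0(z)\ge\langle q,d\rangle-\|d\|^2/(2\lambda)$. Comparing with (5) as $d\to0$ yields

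$$\|q-\widetilde{\mathsf H}(z)\|\le\tau a\|z-\bar x\|.$$

Moreover, $\|z-\bar x\|\le\|x-\bar x\|$, since otherwise projecting $z$ radially onto that ball would lower the objective. Thus $\|q\|\le3\tau\|x-\bar x\|$, and

$$\|\widetilde{\mathsf H}(z)-\widetilde{\mathsf H}(x)\|\le2\tau\lambda\|q\|\le\tau\varepsilon\|x-\bar x\|.$$

Adding the last two displayed bounds finishes the proof. ∎

We now prove the theorem. Define

$$f(x)=g(x)+\langle\mathsf H(\bar x),x-\bar x\rangle+P(x),\qquad \mathsf F=\nabla g+\mathsf H(\bar x)+q.$$

By (2) and Proposition 2,

$$f(x')\le f(x)+\langle\mathsf F(x),x'-x\rangle+\tfrac12(1+6\tau/\varepsilon)\|x'-x\|^2,$$

$$2\langle\mathsf F,\mathsf G\rangle\ge\|\mathsf G\|^2-\|\mathsf F-\mathsf G\|^2\ge\|\mathsf G\|^2-b^2\|x-\bar x\|^2 .$$

Let $\Psi(x)=2f(x)+b^2\|x-\bar x\|^2$. Combine these inequalities with (3) and Assumption 2. The terms in $\|x^{k-1}-\bar x\|^2$ cancel, leaving

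$$\mathbb E[\Psi(x^k)\mid x^{k-1}]\le\Psi(x^{k-1})-\gamma(1-\gamma\Lambda)\|\mathsf G(x^{k-1})\|^2+\gamma b^2R^2+\frac{\gamma^2\Lambda Y^2}{B}.\tag{6}$$

It remains to bound $\Psi(x^0)-\inf\Psi$. Put $v=\bar x+\mathsf H(\bar x)$. If $v\ne0$, Assumption 2 at $x=\bar x-Rv/\|v\|$ gives $\|v\|\le(1+2\tau)R+Y$. By (2),

$$f(x)-f(\bar x)=\tfrac12\|x-\bar x\|^2+\langle v,x-\bar x\rangle-\Phi(x)+\Phi(\bar x)+P(x).$$

With $E=\|v\|+Y$, this lies between $-E^2/2$ and $(1+\tau)\|x-\bar x\|^2+E^2/2$. Hence $\Psi(x^0)-\inf\Psi\le\Delta$. Taking expectations in (6) and summing over $k$ proves Theorem 1. ∎

## 8. Proof of Theorem 2

We reduce from END-OF-LINE. Its input is a loopless directed graph on $\{0,1\}^\ell$ with in-degrees and out-degrees at most one, together with a source vertex of in-degree zero and out-degree one. A query returns the predecessor and successor of a vertex. A *solution* is any other vertex of total degree one. When a circuit answers the queries, this problem is complete for PPAD [14].

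Sections 8.1 and 8.2 turn the graph into a gradient field plus one rotation. Sections 8.3 and 8.4 embed that field in phase retrieval. Throughout, $c$ and $C$ denote positive absolute constants.

### 8.1 Curves and Two Potentials

We use a standard fact about codes [19]. There is a polynomial-time encoding of $\{0,1\}^\ell$ by vectors in $\{\pm d^{-1/2}\}^d$, with $d\le C\ell$, from which a fixed fraction of sign errors can be corrected in polynomial time. In particular, distinct codewords have inner product at most $1-c$.

**The curves.** Work in $\mathbb R e_0\oplus(\mathbb R^d)^{20}$, where $e_0$ is a unit vector. Replace each nonisolated vertex by a chain of 20 *nodes*. The $j$th node is the codeword of the vertex, placed in block $j$. Each component of the graph becomes a sequence of unit vectors $(q_j)$, any 20 consecutive members of which are orthonormal.

With $\beta(s)=(4-s^2)_+^4$, associate to each component the curve

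$$\Gamma(s)=\sigma(s)\,\frac{\sum_j\beta(s-j)q_j}{\big\|\sum_j\beta(s-j)q_j\big\|}.$$

On a cycle, $s$ is taken modulo the number of nodes. On a path, it stops two units short of each terminal node. We set $\sigma=1$, with one exception at the source.

On the source's path, which we call the *main curve*, number the nodes from $j=3$, put $q_j=e_0$ for $j\le2$, and start at $s=-2$. There $\sigma$ is a fixed $C^3$ function with $\sigma(s)=s/4$ on $[-2,1]$, $\sigma'>0$ on $[1,3)$, and $\sigma=1$ from $3$ onward. The main curve thus passes through the origin at $s=0$ and then rises to the unit sphere. We take $\sigma$ and all cutoffs below to be piecewise polynomial.

The first three derivatives of $\Gamma$ are bounded by $C$. We claim that

$$\|\Gamma(s)-\Gamma(s')\|\ge c\min\{1,|s-s'|\},\tag{7}$$

where parameters on different components are at infinite distance.

If $|s-s'|\le10$, the piece involved is isometric to a piece of one model curve, namely the main curve built from orthonormal nodes. The model is an injective immersion. For $s<3$ this follows from $\sigma'>0$. For $s\ge3$, the ratio $\beta(s-j-1)/\beta(s-j)$ of two consecutive active coordinates has positive derivative, because $(\log\beta)''<0$. The model is periodic up to isometry for $s\ge4$, so compactness gives (7).

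If $|s-s'|>10$, the two points have no active node in common. One of them has a node with coefficient at least $1/2$, since at most four nodes are active. In that node's block, the other point is zero or a positive multiple of a different codeword. This gives (7) again.

**Tube coordinates.** Fix a sufficiently small absolute constant $r_0$. By (7), the parameters with $\|w-\Gamma(s)\|\le6r_0$ lie in one interval of length $O(r_0)$, on which $\|w-\Gamma(s)\|^2$ is strictly convex. So the nearest point $\Gamma(s(w))$ is unique whenever the distance $r(w)$ to the curves is at most $6r_0$.

The *tube* is the open set where $r<5r_0$ and the nearest point is not an end of a curve. On the tube, the implicit function theorem applied to $\langle w-\Gamma,\Gamma'\rangle=0$ gives

$$\nabla s=\frac{\Gamma'}{\|\Gamma'\|^2-\langle w-\Gamma,\Gamma''\rangle},\qquad \nabla r^2=2(w-\Gamma).$$

Both maps and their derivatives are bounded by $C$. For the unit tangent $T=\Gamma'/\|\Gamma'\|$,

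$$\partial_Ts\ge c,\qquad \partial_Tr^2=0,\qquad \langle w,T\rangle=\sigma\sigma'/\|\Gamma'\|.\tag{8}$$

**The potentials.** Let $\chi_j(r)$ be a nonincreasing $C^3$ cutoff that equals $1$ for $r\le jr_0$ and $0$ for $r\ge(j+1)r_0$. Let $\zeta(s)\in[0,1]$ be a $C^3$ cutoff that vanishes within parameter distance $1/2$ of an end and equals $1$ at distance at least $1$ from the ends. Let $\mu(s)=\min(s,0)^2/16$ on the main curve and $\mu=0$ elsewhere. On the tube, define

$$f_0=\|w\|^2+\zeta\chi_2\,\big(r^2+\mu-\|w\|^2\big),\qquad \psi=\zeta\big[\chi_1e^{-2\pi is}+(\chi_3-\chi_1)e^{2\pi is}\big].$$

Off the tube, put $f_0=\|w\|^2$ and $\psi=0$. Then $|\psi|\le1$, and $\nabla f_0$, $\psi$, and $D\psi$ are $C$-Lipschitz.

**Proposition 3.** *Every $w$ satisfies at least one of the following.*

*(i) $\|\nabla f_0(w)\|\ge2r_0$.*

*(ii) $|\psi(w)|=1$, and there is a unit vector $e$ with $\partial_ef_0\ge0$ and $\partial_e\psi=i\omega\psi$ for some $\omega\ge c$.*

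*(iii) $w$ lies in the tube, and the nodes active at $s(w)$ belong to a solution.*

*Proof.* Off the tube, $\|w\|\ge r_0$ because the origin is an interior point of the main curve. So (i) holds.

Where $s\le0$ on the main curve, $r^2+\mu=\|w\|^2$, so $\nabla f_0=2w$. If $\|w\|\ge r_0$, then (i) holds. Otherwise $\psi=e^{-2\pi is}$ near $w$, and (ii) holds with $e=-e_0$.

In the rest of the tube, $\zeta<1$ implies (iii). If $\zeta=1$, then $\zeta'=0$, and (8) gives

$$\partial_Tf_0=2(1-\chi_2)\langle w,T\rangle\ge0 .$$

There are four cases.

- If $r\le r_0$, then $\psi=e^{-2\pi is}$ and $\partial_Tf_0=0$. So (ii) holds with $e=-T$.
- If $r_0\le r\le2r_0$, then $\nabla f_0=\nabla r^2$. So (i) holds.
- If $2r_0\le r\le3r_0$, then $\psi=e^{2\pi is}$. So (ii) holds with $e=T$.
- If $r\ge3r_0$, then $\nabla f_0=2w$ and $\|w\|\ge r$. So (i) holds. ∎

### 8.2 A Gradient Field Plus One Rotation

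We attach a point $p$ in a rotating plane to $\psi(w)$ by a stiff quadratic penalty. The rotation then drives $w$ along the curves. Eliminating $p$ gives approximately a field of the form $\nabla f+\psi_1\nabla\psi_2-\psi_2\nabla\psi_1$, known in fluid mechanics as a Clebsch representation.

**Proposition 4.** *For each $\delta\in(0,1/2)$ there is $C_\delta\ge1$ such that every graph has an associated field $V=\nabla f+S_0$ on $\mathbb R^k$, where $k=20d+3$, with the following properties. The matrix $S_0$ is fixed and skew-symmetric, with rank two and norm one.*

*(a) $V$ is $C_\delta$-Lipschitz and $\|V(0)\|\le C_\delta$. The fields of any two graphs differ by at most $C_\delta$ everywhere.*

*(b) On any given ball of radius $1/C_\delta$, the field is determined by $O(1)$ graph queries. It is computable to any precision in polynomial time.*

*(c) If $\lambda\ge0$ and $\|V(u)+\lambda u\|\le1-\delta$, then $\|u\|\le1+\delta$.*

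*(d) If $\|V(u)\|\le1-\delta$, then the queries in (b), for any such ball containing $u$, reveal a solution.*

*Proof.* Write $u=(\xi,p)$ with $p\in\mathbb C=\mathbb R^2$, and put $S_0u=(0,ip)$. Let $\rho>0$ be small in terms of $\delta$, let $M$ be a large absolute constant, and put $w=\xi/\rho$. Fix a bounded, $1$-Lipschitz radial truncation $\vartheta$ of the identity of $\mathbb C$, with bounded second derivative and $\vartheta(p)=p$ for $|p|\le2$. Define

$$f(\xi,p)=Mf_0(w)+\frac1\rho\Big[\tfrac12|p|^2-\langle\vartheta(p),\psi(w)\rangle+\tfrac12|\psi(w)|^2\Big].$$

Part (a) follows from the bounds in Section 8.1.

For (b), decode the signs of each of the 20 blocks of $w$. Query the resulting vertices and the source. Suppose $w$ is within $6r_0$ of a point $\Gamma(s)$. Either $s\le4$ on the main curve, or some node has coefficient at least $1/2$ at $s$. In the second case, at most a fraction $144r_0^2$ of the signs in that node's block are wrong, so its vertex is decoded. The queries therefore determine every curve piece within $6r_0$ of $w$, along with $\zeta$ on that piece. This determines $f_0$ and $\psi$ within distance $r_0$ of $w$. Evaluating them requires only $O(1)$ one-dimensional strongly convex minimizations.

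For (c), take the inner product of the $p$-component of $V+\lambda u$ with $p$. This gives

$$(\rho^{-1}+\lambda)|p|^2\le(\rho^{-1}+1)|p|,$$

so $|p|\le1+\rho$. If $\|w\|\ge2$, then $w$ is off the tube, and the $\xi$-component equals $(2M/\rho+\lambda\rho)w$. Its norm exceeds one, which is impossible. Hence $\|u\|\le1+3\rho\le1+\delta$.

For (d), we now know that $\vartheta$ is the identity near $p$. With $\nu=(p-\psi)/\rho$, the components of $V$ are

$$V_p=\nu+ip,\qquad \rho V_\xi=M\nabla f_0-(D\psi)^{\mathsf T}\nu .$$

The first identity gives $|\nu|\le3$. The second then gives $\|\nabla f_0\|\le C/M$, which excludes case (i) of Proposition 3 for large $M$.

In case (ii), pair the second identity with $e$ to get

$$\omega\langle i\psi,\nu\rangle\ge M\partial_ef_0-\rho\ge-\rho .$$

Since $|\psi|=1$ and $p=\psi+\rho\nu$,

$$|V_p|\ge\langle i\psi,\nu+ip\rangle=\langle i\psi,\nu\rangle+1+\rho\langle\psi,\nu\rangle\ge1-\rho/c-3\rho .$$

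For small $\rho$ this exceeds $1-\delta$, a contradiction. Thus case (iii) holds, and the solution is among the decoded vertices. ∎

### 8.3 A Subspace of Negative Curvature

By rescaling, assume $Y=1$. Put $\bar x=x^\natural/6$ and write $x=\bar x+h$. For all $z\in\mathbb C$,

$$|\operatorname{sgn}(1+z)-1-i\operatorname{Im}z|\le3|z|\min\{1,|z|\}.$$

For $|z|\ge1$ this is the triangle inequality. For $|z|<1$, write $1+z=re^{i\phi}$. The expression inside the modulus is $\cos\phi-1+i(1-r)\sin\phi$, and both of its parts are at most $|z|^2$ in size.

Let $v=\widetilde Ah$, so that $\widetilde Ax=y/6+v$. Applying the inequality with $z=6v_j/y_j$ gives

$$\nabla g(\bar x+h)=\bar x-x^\natural+(\mathrm{Id}-6N^{\mathsf T}N)h-\mathsf E(h),\tag{9}$$

where

$$\mathsf E(h)=\operatorname{Re}\widetilde A^*\varrho,\qquad |\varrho_j|\le18|v_j|\min\{1,6|v_j|/y_j\}.$$

In particular, $\|\mathsf E(h)\|\le18\|h\|$ for every $h$.

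**Proposition 5.** *For each $\eta\in(0,1)$ there are $\kappa_1,h_0>0$ such that the following holds under Assumption 3, for large $n$ and $k\le\kappa_1n$. With probability at least $0.9$, a uniformly random $U\in\mathbb R^{n\times k}$ with orthonormal columns satisfies*

$$\|NUz\|^2\ge0.4\|z\|^2\quad\text{for all }z,\tag{10}$$

*and, for all $\|h\|\le h_0$, with $e=h-UU^{\mathsf T}h$,*

$$\|\mathsf E(h)\|\le18\|e\|+\eta\|h\|,\qquad \|U^{\mathsf T}\mathsf E(h)\|\le\eta\|h\|.\tag{11}$$

*Proof.* We use Milman's form of Dvoretzky's theorem [20]. For each $\epsilon>0$ there is $\kappa_1>0$ with the following property. A seminorm bounded by the Euclidean norm stays within $\epsilon$ of its spherical root mean square on the unit sphere of a random subspace of dimension at most $\kappa_1n$, with probability at least $1-2e^{-\kappa_1n}$.

The seminorm $\|Nh\|$ has mean square at least $0.45$. This gives (10).

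Put $\eta'=\eta/36$. For a fraction $\pi_0>0$, consider the seminorm

$$\max_{|Z|\le\pi_0m}\|(\widetilde Ah)_Z\|\le(\pi_0m)^{1/4}\|\widetilde Ah\|_4 .$$

Each row of $\widetilde A$ has squared norm $n/m$, so the spherical mean of $\|\widetilde Ah\|_4^4$ is at most $3/m$. The root mean square of the seminorm is therefore at most $(3\pi_0)^{1/4}$. For small $\pi_0$ and $\kappa_1$, we obtain

$$\|(\widetilde AUz)_Z\|\le\eta'\|z\|\quad\text{for all }z\text{ and all }|Z|\le\pi_0m.\tag{12}$$

Given $h$, let $Z=\{j:6|v_j|>\eta'y_j\}$. For any $s>0$, separate the indices with $y_j\le s/\sqrt m$ from the others. Assumption 3 and $\|v\|=\|h\|$ give

$$\frac{|Z|}{m}\le C_0s^{1/4}+\frac{36\|h\|^2}{(\eta's)^2}.$$

Choose $s$ and then $h_0$ so that this is at most $\pi_0$.

Outside $Z$, we have $\|\varrho_{Z^c}\|\le18\eta'\|h\|$. On $Z$, (12) gives $\|\varrho_Z\|\le18\|v_Z\|\le18\|e\|+18\eta'\|h\|$. These prove the first bound in (11). By (12) again, the contribution of $\varrho_Z$ to $U^{\mathsf T}\mathsf E$ has norm at most $\eta'\|\varrho_Z\|\le18\eta'\|h\|$. This proves the second. ∎

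### 8.4 The Denoisers

Set

$$\delta=\frac{1-\theta}8,\qquad \alpha_0=\frac{\delta}{16C_\delta},\qquad \eta=\alpha\delta,\qquad R_0=\frac{h_0}{40},$$

where $h_0$ comes from Proposition 5. Take the largest even $\ell$ for which $k\le\kappa_1n$, so that $\ell=\Omega(n)$. Fix $U$ satisfying (10) and (11).

Let $R_1=R/(1+2\delta)$ and $R_2=(1+\delta)R_1$, and let $\Pi$ be the projection onto $\{Uz:\|z\|\le R_2\}$. For each graph, define $\mathsf D=\mathrm{Id}-\mathsf H/\tau$, where

$$\mathsf H(\bar x+h)=x^\natural-\bar x+(6N^{\mathsf T}N-\mathrm{Id})h+20(h-\Pi h)+\alpha R_1UV(U^{\mathsf T}h/R_1).\tag{13}$$

By (9),

$$\mathsf G(\bar x+h)=20(h-\Pi h)+\alpha R_1UV(U^{\mathsf T}h/R_1)-\mathsf E(h).\tag{14}$$

Below, write $h=Uz+e$ with $z=U^{\mathsf T}h$.

**Assumption 1 holds.** By (10) and $\|N\|\le1$,

$$\|Nh\|^2\ge\tfrac12\|NUz\|^2-\|Ne\|^2\ge0.2\|z\|^2-\|e\|^2 .$$

The map $h-\Pi h$ is a gradient whose Jacobian lies between $\mathrm{Id}-UU^{\mathsf T}$ and $\mathrm{Id}$. Hence (13) without its last term is a gradient whose Jacobian has spectrum in $[0.2,25]$. The last term has Lipschitz constant at most $\alpha C_\delta\le\delta/16<0.01$.

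It follows that $\mathsf H$ is $0.1$-strongly monotone and $26$-Lipschitz. For $\tau\ge13$, the denoiser has Lipschitz constant at most $1-0.1/\tau$. Its only nongradient part is $aS$, where $S=-US_0U^{\mathsf T}$. For $\tau\ge26$, its gradient part has Jacobian between $0$ and $\mathrm{Id}$, and is therefore a proximal operator.

**Assumption 2 holds.** First let $\|h\|\le h_0$. We have

$$20\langle h-\Pi h,h\rangle\ge20\|e\|^2+10\big(\|z\|^2-R_2^2\big)_+ .$$

By (11), $\langle\mathsf E(h),h\rangle\le18\|e\|^2+2\eta\|h\|^2$. The middle term of (14) has norm at most $\frac\delta{16}(R_1+\|h\|)$. Put $X=\|h\|^2-R_2^2$. Since $\eta\le\delta/16$,

$$\langle\mathsf G,h\rangle\ge2X_+-\frac\delta4\big(R_2^2+\|h\|^2\big)\ge\frac X2-\frac\delta2R_2^2\ge\frac12\big(\|h\|^2-R^2\big).$$

The last step uses $R^2\ge(1+\delta)R_2^2$.

If instead $\|h\|\ge h_0\ge40R$, then

$$\langle\mathsf G,h\rangle\ge(20-18-\delta/8)\|h\|^2-20R\|h\|\ge\tfrac12\|h\|^2 .$$

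**A small residual reveals a solution.** Suppose (4) holds, that is, $\|\mathsf G\|\le\theta\alpha R$. Assumption 2 gives $\|h\|\le2R\le h_0$. Put

$$u=z/R_1,\qquad \lambda=\frac{20}\alpha\Big(1-\frac{1+\delta}{\|u\|}\Big)_+ .$$

Apply $U^{\mathsf T}$ to (14) and use (11):

$$\|V(u)+\lambda u\|\le\frac{\theta\alpha R+2\eta R}{\alpha R_1}=(1-6\delta)(1+2\delta)\le1-\delta .$$

Proposition 4(c) forces $\lambda=0$. Proposition 4(d) then produces a solution of END-OF-LINE.

### 8.5 The Reductions

By Proposition 4(b), each call to $\mathsf D$ can be answered exactly with $O(1)$ graph queries. An algorithm for (4) therefore solves END-OF-LINE with a constant-factor overhead in queries.

For part (a), let the graph be a single path of $K=2^{\ell/2}$ vertices that starts at the source and is otherwise uniformly random. Consider an algorithm that makes at most $K/10$ graph queries, including a query of its answer. Call a query *lucky* if it names a path vertex that has not yet been revealed.

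Before the first lucky query, the unrevealed path vertices are uniformly distributed among at least $K^2/2$ labels. Each query is therefore lucky with probability at most $2/K$. Without a lucky query, the algorithm sees only the first $K/10+1$ path vertices. Its success probability is thus at most $1/5$. Since $\ell=\Omega(n)$, part (a) follows.

For part (b), start from a circuit instance with $\ell$ bits and choose $n=O(\ell)$ large enough that $k\le\kappa_1n$. Obtain $U$ by orthonormalizing a Gaussian matrix sampled to polynomial precision. The seminorm estimates in Proposition 5 can be taken with constant slack, so they survive this rounding. Formula (13) gives a polynomial-time program for $\mathsf D$. Whenever $U$ satisfies (10) and (11), any point satisfying (4) decodes in polynomial time to a solution, which can be checked. This proves Theorem 2. ∎

### 8.6 Proofs of Proposition 1 and Corollary 1

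*Proof of Proposition 1.* Normalize $\|x^\natural\|=1$. Each $\sqrt m(Ax^\natural)_j$ is distributed as $\sum_lx_l^\natural\xi_l$, with independent uniform phases $\xi_l$. Its real part $X$ has characteristic function $\prod_lJ_0(x_l^\natural u)$, where $J_0$ is the Bessel function.

We have $|J_0(u)|\le(1+cu^2)^{-1/4}$. Indeed, $J_0(u)=1-u^2/4+O(u^4)$, $|J_0(u)|<1$ for $u\neq0$, and $J_0(u)=O(|u|^{-1/2})$. Since $\prod_l(1+c(x_l^\natural u)^2)\ge1+cu^2$, the characteristic function obeys the same bound. Esseen's inequality [21] gives

$$\mathbb P(|X|\le s)\le Cs\int_{-1/s}^{1/s}\big|\mathbb Ee^{iuX}\big|\,du\le C'\sqrt s .$$

Hence $\mathbb E(\sqrt m\,y_j)^{-1/4}$ is bounded by an absolute constant. For large $C_0$, Markov's inequality gives the first condition with probability at least $0.99$.

For the second condition,

$$\|N\|_F^2\ge\frac{n-W}2,\qquad W:=\sum_j\Big|\sum_lA_{jl}^2\Big| .$$

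Each inner sum has second moment $n/m^2$, so $\mathbb EW\le\sqrt n$. Therefore $\mathbb P(W>n/10)\le10/\sqrt n$. ∎

*Proof of Corollary 1.* Take $\mathsf D_\gamma=(\mathrm{Id}+\gamma\mathsf H)^{-1}$ with $\mathsf H$ from (13). It is a firmly nonexpansive contraction because $\mathsf H$ is strongly monotone. If $x'=\mathsf D_\gamma(x-\gamma\nabla g(x))$, then

$$\mathsf G(x)=\frac{x-x'}\gamma+\mathsf H(x)-\mathsf H(x').$$

Since $\mathsf H$ is $26$-Lipschitz, the stated accuracy implies (4).

It remains to simulate a call to $\mathsf D_\gamma$. By Proposition 4(a) and strong monotonicity, the answer for an arbitrary fixed graph is within $O(R)$ of the true answer. The map $\mathrm{Id}+\gamma\mathsf H$ has condition number at most $260$. So a number of forward steps depending only on $\delta$ locates the true answer within $R_1/C_\delta$. By Proposition 4(b), $O(1)$ further graph queries determine $\mathsf H$ on that ball, and hence determine the answer exactly. The bound of Section 8.5 now applies. ∎
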